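# Continuum Limits of a Second Order TV Model for Cyclic and Manifold-Valued Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuum limits of the anisotropic first and second order total variation (TV) model for manifold-valued images on $N\times N$ grids. The data space is the product of a closed Riemannian manifold and a symmetric Hadamard manifold, which includes combined cyclic and vector space data. The model uses horizontal and vertical first differences as well as pure and mixed second differences, all with fixed positive weights. Its second order part is multiplied by a bounded factor $\tau_N$.

If $\tau_N$ has a positive limit, the $\Gamma$-limit contains the mass of the covariant Hessian. If $\tau_N\to0$, it is determined by the limit of $\tau_N\log N$, and ranges from the intrinsic total variation to the least total variation of a lifting. The transition is caused by point defects, whose leading order cost we compute exactly. We deduce subsequential convergence of minimizers and the asymptotic cost of inpainting a disc surrounded by smooth data.

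## 1 Introduction

TV regularization in the sense of Rudin, Osher and Fatemi [21] preserves edges, but it tends to turn ramps into staircases. A common remedy is to add a second order term. For vector space data, the resulting functional discretizes a well understood model on functions of bounded Hessian [13, 20].

Phases, hues, directions, crystal orientations and diffusion tensors live in nonlinear spaces. First order models for such data were studied in [12, 18, 23]. Second differences of cyclic data were introduced in [7]. Bergmann and Weinmann [8] extended them to $(\mathbb S^1)^m\times\mathbb R^n$ and used them for denoising and inpainting. Riemannian manifolds were treated in [4] and total generalized variation in [9]; see also the survey [6]. These second order models are defined directly on the pixel grid. To our knowledge, the variational problems which they approximate under grid refinement have not been identified.

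There are two obstacles. First, already at first order there are two competing continuous models. The intrinsic total variation [2, 12, 18] measures jumps by the geodesic distance. The relaxation from smooth maps [14, 15] also charges for cuts which remove topological singularities. For the circle it is the least variation of a lifting; see [16] and the recent work [5].

Second, the Hessian of a phase vortex decays like $|x|^{-2}$, so its second order TV diverges logarithmically. Vortices lie outside the convergence analysis of [7, 8], which unwraps the image. Yet they occur in practice, and the synthetic test image of [8] contains one.

Logarithmic defect energies are classical for functionals that are quadratic in the gradient. We refer to [17, 22] for the Ginzburg–Landau functional, to [1] for the XY model, and to [19] for general compact targets. Closest to our results is the analysis of the clock model by Cicalese, Orlando and Ruf [10]. For that circle-valued spin system they find a regime governed by total variation, and a critical regime in which cuts and vortices interact.

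**Contributions.** Let $S_1$ be the first order term of [8] without the two diagonal sums, as in [4] and in the denoising experiments of [8]. Let $S_2$ be the second order term, with weights $\beta_1,\beta_2>0$ for the pure differences and $\gamma>0$ for the mixed ones. We find the $\Gamma$-limits of
$$R_N=N^{-1}S_1+\tau_NS_2$$
on the unit square. The data space is any product of a closed manifold and a symmetric Hadamard manifold.

| Scaling | Limit |
|---|---|
| $\tau_N\log N\to0$ | intrinsic total variation |
| $\tau_N\log N\to\lambda\in(0,\infty)$ | relaxed total variation with defects at the price $\kappa\lambda$ |
| $\tau_N\log N\to\infty$, $\tau_N\to0$ | least total variation of a lifting |
| $\tau_N\to\tau\in(0,\infty)$ | total variation plus $\tau$ times the covariant Hessian mass |

Every bounded sequence $\tau_N\ge0$ has a subsequence in one of these regimes. The price is paid per unit length of the shortest closed geodesics that represent the defects. The constant is
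$$\kappa=\frac{\gamma}{W\bigl(\gamma/\sqrt{\beta_1\beta_2}\bigr)},\tag{1.1}$$
where $W$ is Lambert's function. It does not depend on the data space. Thus both first order theories are limits of one discrete model, and a second order term with vanishing weight selects between them.

The competition between cuts and vortices is known from [10], and merging bad regions is a standard device from [17, 22]. The present setting needs three further ingredients.

(i) The energy has linear growth and vanishes on constant gradients. We bound the number of defects by applying the coarea formula to the size of the discrete gradient.

(ii) The round vortex is not optimal. We find the optimal profile and a matching Hardy type inequality. The inequality involves only distances between neighboring pixels, so it holds for any curvature and any fundamental group.

(iii) At bounded energy the curvature terms have critical growth. We show that their concentration does not lower the limit.

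**Outline of the paper.** Section 2 introduces the discrete and continuous models. In Section 3 we determine the cost of point defects. Section 4 contains the convergence analysis and the main result, Theorem 4.3. In Section 5 we make the limits explicit and apply the results to inpainting.

## 2 Discrete and continuous second order models

We first fix notation. The data space is $\mathcal X=\mathcal M\times\mathcal H$ with Riemannian distance $d$. Here $\mathcal M$ is a smooth closed connected Riemannian manifold and $\mathcal H$ is a symmetric Hadamard manifold. Either factor may be a point. Examples are $(\mathbb S^1)^m\times\mathbb R^n$, spheres, quotients of $\mathrm{SO}(3)$ by finite subgroups, and positive definite matrices.

Let $Q=(0,1)^2$, $h=1/N$ and $G_N=\{1,\dots,N\}^2$. The pixel $p\in G_N$ is the square of side $h$ centered at $x_p=h(p-(\frac12,\frac12))$. We identify an image $u\colon G_N\to\mathcal X$ with the corresponding piecewise constant map on $Q$.

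The grid divides $[1,N]^2$ into closed unit squares, called *cells*, whose sides are called *edges*. When cells or edges appear as arguments of functions, they stand for their midpoints. A *box* is a rectangle made of cells. The unit vectors are $\mathbf e_1,\mathbf e_2$.

Constants $C$ depend only on the data space, the differences and the weights. Constants $C'$ and those in $O(\cdot)$ may depend on other fixed data, but never on $N$. Sequences may be indexed by any infinite set of integers $N$.

### 2.1 The discrete model

We work with nonnegative absolute second differences $D_2$ on $\mathcal X^3$ and $D_{1,1}$ on $\mathcal X^4$. We assume that they are bounded on bounded sets and have the following two properties.

**(D1)** $|d(x,y)-d(y,z)|\le D_2(x,y,z)$ for all $x,y,z$.

**(D2)** There is $t_*>0$ such that, if all arguments lie within distance $t\le t_*$ of a point $q$, then, uniformly in $q$,
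$$\begin{aligned}D_2(x,y,z)&=|\log_qx-2\log_qy+\log_qz|+O(t^3),\\ D_{1,1}(w,x,y,z)&=|\log_qw-\log_qx-\log_qy+\log_qz|+O(t^3).\end{aligned}$$

**Example 2.1.** On the group $(\mathbb S^1)^m\times\mathbb R^n$, the differences of [8] are $D_2=d(x-y,y-z)$ and $D_{1,1}=d(w-x,y-z)$. Here (D1) is the triangle inequality, and (D2) holds without error.

On a general $\mathcal X$ one can use the midpoint differences of [4], formed with shortest geodesics and multiplied by two:
$$D_2=2\,d(\operatorname{mid}(x,z),y),\qquad D_{1,1}=2\,d(\operatorname{mid}(w,z),\operatorname{mid}(x,y)).$$
If midpoints are not unique, one takes the smallest value. Property (D1) holds because a midpoint is equidistant from $x$ and $z$. Property (D2) follows from the standard expansions
$$\begin{aligned}d(x,y)&=|\log_qx-\log_qy|+O(t^3),\\ \log_q\operatorname{mid}(x,y)&=\tfrac12(\log_qx+\log_qy)+O(t^3).\end{aligned}\tag{2.1}$$
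They are uniform since $\mathcal M$ is compact and $\mathcal H$ is homogeneous.

Let $u$ be an image. For an edge $e$, let $a_e$ be the distance between the values of $u$ at its endpoints. Put $\delta_{ii}(p)=D_2(u_{p-\mathbf e_i},u_p,u_{p+\mathbf e_i})$. For the cell $c$ with lower left corner $p$, put $\delta_{12}(c)=D_{1,1}(u_p,u_{p+\mathbf e_1},u_{p+\mathbf e_2},u_{p+\mathbf e_1+\mathbf e_2})$. The ordinary linear differences on the same stencils are denoted by $\Delta_{ij}$.

For fixed $\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma>0$ and for $\tau_N\ge0$, we define
$$\begin{aligned}S_1(u)&=\alpha_1\sum_{e\text{ horizontal}}a_e+\alpha_2\sum_{e\text{ vertical}}a_e,\\ S_2(u)&=\beta_1\sum_p\delta_{11}(p)+\beta_2\sum_p\delta_{22}(p)+\gamma\sum_c\delta_{12}(c),\\ R_N(u)&=hS_1(u)+\tau_NS_2(u).\end{aligned}$$
The sums run over all stencils contained in the grid. For data $f_N$ and a possibly empty inpainting region $\Omega\subset Q$, the restoration functional is
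$$J_N(u)=\frac{h^2}2\sum_{x_p\notin\Omega}d(u_p,f_{N,p})^2+R_N(u).\tag{2.2}$$
After division by $h^2$, this is the functional of [8] with first order weights $(N\alpha_1,N\alpha_2,0,0)$ and second order weights $N^2\tau_N(\beta_1,\beta_2,\gamma)$.

We abbreviate $\beta=\sqrt{\beta_1\beta_2}$, $\omega=\sqrt{\beta_1/\beta_2}$ and $\rho=\kappa/\beta$. Then (1.1) says that
$$\rho>1,\qquad \beta\rho=\kappa,\qquad\kappa\log\rho=\gamma.\tag{2.3}$$

### 2.2 The continuous models

**Intrinsic total variation.** For $u\in L^1(Q;\mathcal X)$ let
$$\operatorname{TV}(u)=\sum_{i=1}^2\alpha_i\sup_{0<s<1}\frac1s\int_{Q\cap(Q-s\mathbf e_i)}d(u(x+s\mathbf e_i),u(x))\,dx.$$
This functional is lower semicontinuous. It equals $\sum_i\alpha_i\int|\partial_iu|$ on $W^{1,1}$ maps and $hS_1$ on images, and it satisfies
$$\int_{Q\cap(Q-y)}d(u(x+y),u(x))\,dx\le C|y|\operatorname{TV}(u).\tag{2.4}$$

We use the following compactness property, valid for every complete Riemannian target. It results from scalar BV theory [3] applied to the functions $d(u,q)$; cf. [2].

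**(C)** Suppose that $\operatorname{TV}(u_k)$ is bounded, and that the $u_k$ take values in a fixed bounded set on sets whose measures are bounded away from zero. Then $(u_k)$ is bounded in $L^2$ and precompact in $L^1$.

In particular, convergence in measure together with bounded TV implies convergence in $L^1$.

**Total variation with defects.** For a loop $\sigma$ in $\mathcal X$, let $\ell(\sigma)$ be the least length in its free homotopy class. It is attained by a closed geodesic, possibly constant. There is $\ell_0>0$ with $\ell(\sigma)\ge\ell_0$ for all noncontractible loops.

Let $\mathcal R$ be the set of locally Lipschitz maps $v\colon\overline Q\setminus Z\to\mathcal X$, where $Z\subset Q$ is finite and $|\nabla v|\in L^1$. We put
$$\Lambda(v)=\sum_{z\in Z}\ell(v|_{\text{small circle around }z}).$$
For $\mu\in[0,\infty]$, with $\infty\cdot0=0$, we define
$$\mathcal T_\mu(u)=\inf\Bigl\{\liminf_k\bigl(\operatorname{TV}(v_k)+\mu\Lambda(v_k)\bigr):v_k\in\mathcal R,\ v_k\to u\text{ in }L^1\Bigr\}.$$
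Explicit formulas are given in Section 5.

**Second order total variation.** Embed $\mathcal X$ isometrically into a Euclidean space. Let $P(q)$ be the orthogonal projection onto $T_q\mathcal X$. Let $\Pi$ be the normal projection of a tubular neighborhood onto $\mathcal X$.

We denote by $BV^2$ the set of continuous maps $u\colon\overline Q\to\mathcal X$ whose second distributional derivatives $\partial_{ij}u$ are finite measures on $Q$. Such maps have $\nabla u\in BV\subset L^2$. We set
$$\operatorname{TV}^2(u)=\beta_1|P(u)\partial_{11}u|(Q)+\beta_2|P(u)\partial_{22}u|(Q)+\gamma|P(u)\partial_{12}u|(Q)$$
on $BV^2$, and $\operatorname{TV}^2=\infty$ otherwise. For smooth maps, $P(u)\partial_{ij}u$ is the covariant Hessian.

## 3 The cost of point defects

We begin with two preparatory lemmas. Then we prove a lower bound for $S_2$ in terms of $\Lambda$, and we show that it is attained.

### 3.1 Distances between neighboring pixels

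Let $g_c$ be the largest of the four numbers $a_e$ on a cell $c$. We have
$$\begin{aligned}|a_e-a_{e'}|&\le\delta_{ii}(p)&&\text{for the two edges at }p\text{ parallel to }\mathbf e_i,\\ |a_e-a_{e'}|&\le\delta_{12}(c)+Cg_c^3&&\text{for opposite edges of }c.\end{aligned}\tag{3.1}$$
The first line is (D1). The second follows from (D2) and (2.1) if $g_c$ is small, and it is trivial otherwise. These are discrete forms of Kato's inequality, whose continuous version is used for intrinsic Sobolev spaces in [11].

**Lemma 3.1.** *There is a constant $c_0\in(0,1]$ with the following property. Let $K\ge1$ and $hS_1(u)+S_2(u)\le K$. Put $t_0=c_0/K$ and $\bar g=\min(g,t_0)$. Then, for every $z\in\mathbb R^2$,*
$$\sum_c\bar g_c^2\le CK^2,\qquad\sum_c\frac{\bar g_c}{1+|c-z|}\le CK,\qquad\int_0^{t_0}\operatorname{Per}\{g>t\}\,dt\le CK.\tag{3.2}$$
*Moreover, the sum of $\bar g$ over any row or column of cells is at most $CK$.*

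*Proof.* We view $g$ as a cellwise constant function on $\mathbb R^2$, extended by zero. For $0\le t\le1$, let $V(t)$ be the total variation of $\min(g,t)$ on $\mathbb R^2$.

Consider cells $c,c'$ with a common edge and $g_c\le g_{c'}$. Let $\delta$ be the sum of $\delta_{12}(c')$ and the two pure second differences whose stencils lie in $c\cup c'$. We claim that
$$\min(g_{c'},t)-\min(g_c,t)\le C\delta+Ct\min(g_c,t)^2.$$
This is clear if $g_c\ge t$ or $\delta\ge t$. Otherwise, three edges of $c'$ have $a_e\le g_c+\delta$ by the first line of (3.1). Hence $g_{c'}\le3(g_c+\delta)$. By the second line of (3.1), the fourth edge has $a_e\le g_c+\delta+C(g_c+\delta)^3$. This proves the claim.

Next we consider the jumps along the boundary of $[1,N]^2$. The first and last entries of a row or column are bounded by its interior variation plus its mean. These means add up to at most $ChS_1(u)$.

Summing all jumps and using the Sobolev inequality $\|\min(g,t)\|_2\le V(t)$, we obtain
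$$V(t)\le C_1\bigl(K+tV(t)^2\bigr)$$
with a constant $C_1\ge1$. The function $V$ is continuous and $V(0)=0$. The equality $V(t)=2C_1K$ would force $t\ge1/(4C_1^2K)$. Hence $V(t_0)\le2C_1K$ for $c_0=1/(8C_1^2)$.

The three estimates in (3.2) now follow from the Sobolev inequality, from Hardy's inequality $\int\bar g/|x-z|\le V(t_0)$, and from the coarea formula. For the last assertion, each entry of a row is at most the total variation of its column, and vice versa. ∎

### 3.2 Interpolation of images

We extend an image $u$ to a map $\hat u$ on the union of all edges by choosing a shortest geodesic on each edge. For a box $B$ we write
$$L(B)=\sum_{e\subset\partial B}a_e,\qquad\ell(B)=\ell(\hat u|_{\partial B})\le L(B).$$
The next lemma holds for every complete Riemannian target.

**Lemma 3.2.** *Let the box $T=[1+b,N-b]^2$ be tiled by a family $\mathcal B$ of boxes together with single cells. Then there is $v\in\mathcal R$ such that $\Lambda(v)$ is the sum of $\ell$ over all tiles, $v|_{\partial Q}$ is freely homotopic to $\hat u|_{\partial T}$, and*
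$$\begin{aligned}\operatorname{TV}(v)&\le hS_1(u)+Ch\Bigl(1+bL(T)+\sum_{B\in\mathcal B}\operatorname{Per}(B)L(B)\Bigr),\\ |\{v\ne u\}|&\le Ch(1+b)+h^2\sum_{B\in\mathcal B}|B|.\end{aligned}$$

*Proof.* In each tile choose the center of one cell. Extend the boundary values $\hat u$ of the tile constantly along the rays from this center. This gives a map $U$ on $T$ which is locally Lipschitz away from the centers and has integrable gradient.

Let $0<\theta<h$. Let $\phi\colon[0,1]\to[1+b,N-b]$ rise linearly from $j$ to $j+1$ on the interval of length $\theta$ centered at $jh$, for $1+b\le j<N-b$, and let it be constant on the remaining intervals. Put
$$v(x)=U(\phi(x_1),\phi(x_2)).$$
Then $v\in\mathcal R$ has one singular point per tile, and the two topological assertions hold.

By monotonicity of $\phi$,
$$\int_Q|\partial_1v|=\int_0^1\operatorname{length}U(\cdot,\phi(x_2))\,dx_2.$$
The intervals on which $\phi$ rises contribute $\theta\int_T|\partial_1U|$. The two extreme values of $\phi$ are taken on sets of measure at most $(b+1)h$, and the other integer values on sets of measure at most $h$.

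On a grid line we have $U=\hat u$, except on segments crossing the interior of some $B\in\mathcal B$. Such a segment projects injectively to $\partial B$, so its image has length at most $L(B)$. At most $\operatorname{Per}(B)$ grid lines cross $B$. The same argument applies to $\partial_2v$, and the first estimate follows for small $\theta$.

Finally, $v=u$ outside the boundary layer, the pixels interior to boxes of $\mathcal B$, and strips of total area at most $2N\theta$. This gives the second estimate. ∎

### 3.3 The lower bound

Put $\xi=(x_1/\omega,x_2)$ and $\|x\|=\max(|\xi_1|,|\xi_2|)$. For $z\in G_N$ let
$$B_r(z)=z+[-\lfloor\omega r\rfloor,\lfloor\omega r\rfloor]\times[-\lfloor r\rfloor,\lfloor r\rfloor].$$
For a weight function $\eta$, we write $S_2(u;\eta)$ for the sum $S_2(u)$ in which each term is multiplied by the value of $\eta$ at the center of its stencil. The following Hardy type inequality is the source of the constant $\kappa$.

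**Lemma 3.3.** *Fix $K_0>0$, $\varepsilon\in(0,1)$ and $\chi\in C_c^\infty((\varepsilon,1))$ with $0\le\chi\le1$. Let $N$ be large, $hS_1(u)+S_2(u)\le K_0\log N$ and $0<t\le N^{-\varepsilon/2}$. Suppose that $z\in G_N$ and that $\eta(x)=\chi(\log\|x-z\|/\log N)$ is supported in $[3,N-2]^2$. Then*
$$\kappa\int\chi\Bigl(\frac{\log r}{\log N}\Bigr)\sum_{e\subset\partial B_r(z)}\min(a_e,t)\,\frac{dr}r\le S_2(u;\eta)+C',\tag{3.3}$$
*where $C'$ is independent of $u$, $t$ and $z$.*

*Proof.* We move the origin to $z$ and put $\bar a_e=\min(a_e,t)$. Let $[s]_a^b$ denote the truncation of $s$ to $[a,b]$. Define the vector fields
$$\begin{aligned}X&=\Bigl(\beta_1\bigl[\rho\,\xi_1/|\xi_2|\bigr]_{-1}^1,\ \ \operatorname{sgn}(\xi_2)\bigl[\kappa\log|\xi_2/\xi_1|\bigr]_0^\gamma\Bigr),\\ Y&=\Bigl(\operatorname{sgn}(\xi_1)\bigl[\kappa\log|\xi_1/\xi_2|\bigr]_0^\gamma,\ \ \beta_2\bigl[\rho\,\xi_2/|\xi_1|\bigr]_{-1}^1\Bigr).\end{aligned}$$
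They are homogeneous of degree zero and locally Lipschitz away from the origin. They are smooth on each of the sectors cut out by the six lines $|\xi_2/\xi_1|\in\{\rho^{-1},1,\rho\}$. Since $X_2$ and $Y_1$ are never both nonzero,
$$|X_1|\le\beta_1,\qquad|Y_2|\le\beta_2,\qquad|X_2|+|Y_1|\le\gamma.\tag{3.4}$$

By (2.3), $\partial_{x_1}X_1$ equals $\kappa/|x_2|$ where $|\xi_2|>\rho|\xi_1|$ and vanishes elsewhere. Likewise, $\partial_{x_2}X_2$ equals $\kappa/|x_2|$ where $|\xi_1|<|\xi_2|<\rho|\xi_1|$ and vanishes elsewhere. The computation for $Y$ is the same, so almost everywhere
$$\operatorname{div}X=\frac\kappa{|x_2|}\mathbf 1_{\{|\xi_2|>|\xi_1|\}},\qquad\operatorname{div}Y=\frac\kappa{|x_1|}\mathbf 1_{\{|\xi_1|>|\xi_2|\}}.\tag{3.5}$$

For an edge $e$, let $F=\eta X$ if $e$ is horizontal and $F=\eta Y$ if it is vertical. Put
$$w_e=\sum_{i=1}^2\bigl(F_i(e+\tfrac12\mathbf e_i)-F_i(e-\tfrac12\mathbf e_i)\bigr).$$
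Here $X_1$ and $Y_2$ are evaluated at grid points, and $X_2$ and $Y_1$ at cell centers. Summation by parts, (3.1) and (3.4) give
$$\sum_e\bar a_ew_e\le S_2(u;\eta)+\gamma\sum_c\min(t,Cg_c^3).\tag{3.6}$$
We apply Lemma 3.1 with $K=K_0\log N$. For large $N$ we have $t\le t_0^3$, and hence $\min(t,Cg_c^3)\le Ct^{1/3}\bar g_c^2$. Therefore the last sum in (3.6) is $O(t^{1/3}\log^2N)=o(1)$.

Now write the left side of (3.3) as $\sum_e\bar a_ew'_e$. Put $E_e=|e|^{-1}$ for edges within a sufficiently large fixed distance of the six lines, and $E_e=|e|^{-2}$ for all other edges. Then $\sum_eE_e=O(\log N)$.

A horizontal edge with midpoint $(x_1,x_2)$ lies on $\partial B_r$ exactly if $\lfloor r\rfloor=|x_2|$ and $|x_1|<\lfloor\omega r\rfloor$. By (3.5) this gives
$$w'_e=\eta(e)\operatorname{div}X(e)+O(E_e).$$
On the other hand, Taylor's formula gives
$$w_e=\eta(e)\operatorname{div}X(e)+\nabla\eta(e)\cdot X(e)+O(E_e).$$
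Near the six lines all terms in these two formulas are $O(|e|^{-1})$, so no smoothness is needed there. Vertical edges are treated in the same way. Since $|\nabla\eta(x)|\le C'/(|x|\log N)$, we conclude that
$$\sum_e\bar a_e|w_e-w'_e|\le C't\log N+\frac{C'}{\log N}\sum_c\frac{\bar g_c}{1+|c|}\le C'$$
by (3.2). Together with (3.6), this proves (3.3). ∎

We can now replace any image of logarithmic energy by a map whose defects are paid for by $S_2$.

**Theorem 3.4.** *Let $u_N$ be images with $hS_1(u_N)+S_2(u_N)\le K_0\log N$, and let $0<\varepsilon<\frac12$. Along a subsequence there are $v_N\in\mathcal R$ with $|\{v_N\ne u_N\}|\to0$ and*
$$\begin{aligned}\operatorname{TV}(v_N)&\le hS_1(u_N)+o(1),\\ (1-2\varepsilon)\,\kappa\,\Lambda(v_N)\log N&\le S_2(u_N)+O(1).\end{aligned}$$
*Furthermore, $v_N|_{\partial Q}$ is freely homotopic to the restriction of $\hat u_N$ to the boundary of a box $[1+b_N,N-b_N]^2$ with $b_N=o(N)$.*

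*Proof. Step 1: boundedly many essential boxes.* For large $N$ we have $N^{-\varepsilon/2}<t_0$. By the coarea estimate in (3.2), there is $t\in[N^{-\varepsilon},N^{-\varepsilon/2}]$ with
$$t\operatorname{Per}\{g>t\}\le C'.$$

Take the bounding boxes of the connected components of the union of the cells with $g_c>t$. As long as two boxes intersect, replace them by their common bounding box. Neither operation increases the total perimeter. We obtain pairwise disjoint *bad boxes* of total perimeter at most $C'/t\le C'N^\varepsilon$. Every cell not contained in a bad box has $g_c\le t$. Its boundary loop is contractible, because $4t<\ell_0$.

Suppose that a bad box $B$ does not meet $\partial[1,N]^2$. Then each of its boundary edges belongs to a cell outside the bad boxes, so $L(B)\le t\operatorname{Per}(B)$. We call such a box *essential* if $\ell(B)>0$. There are at most $C'/\ell_0$ essential boxes.

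We call a box *clean* if its boundary meets no bad box. All boundary edges of a clean box $B$ have $a_e\le t$. By the last assertion of Lemma 3.1, $L(B)=O(\log N)$.

*Step 2: clusters.* Choose a grid point $z_i$ in each essential box. After passing to a subsequence, the number of these points is constant and the limits
$$s_{ij}=\lim\frac{\log(1+|z_i-z_j|)}{\log N},\qquad s_i=\lim\frac{\log\operatorname{dist}(z_i,\partial[1,N]^2)}{\log N}$$
exist. These numbers cut $(\varepsilon,1)$ into finitely many open intervals $I$.

For $s\in I$, the condition $s_{ij}<s$ is an equivalence relation on $\{i:s_i>s\}$, and it depends only on $I$. We call its classes the $I$-clusters and choose a point $z_{\mathcal C}$ from each cluster $\mathcal C$. We also choose nonzero functions $\chi_I\in C_c^\infty(I)$ with $0\le\chi_I\le1$ and
$$\sum_I\int\chi_I>1-2\varepsilon.$$

Fix $I$ and an interval $[s',s'']\subset I$ containing the support of $\chi_I$. Let $N$ be large and $N^{s'}\le r\le N^{s''}$. Then $B_r(z_{\mathcal C})$ contains the essential boxes of $\mathcal C$. It meets no other essential box and no bad box touching $\partial[1,N]^2$.

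Hence the region between two clean boxes of this family is tiled by cells and bad boxes with contractible boundary loops. So all clean boxes of the family have the same value of $\ell$, which we call $\ell_{I,\mathcal C}$. The radii for which $B_r(z_{\mathcal C})$ is not clean form a set of measure $O(N^\varepsilon)$, and $s'>\varepsilon$. Lemma 3.3 therefore yields
$$\kappa\,\ell_{I,\mathcal C}\Bigl(\log N\int\chi_I-o(1)\Bigr)\le S_2(u_N;\eta_{I,\mathcal C})+O(1),\tag{3.7}$$
where $\eta_{I,\mathcal C}$ is the weight built from $\chi_I$ and $z_{\mathcal C}$.

For large $N$ these weights have disjoint supports. To see this, consider two different pairs $(I,\mathcal C)$ and $(I',\mathcal C')$, with $I$ equal to $I'$ or to its left. The exponent $s_{ij}$ of the two centers is not in $I'$. If it lies to the right of $I'$, the supports are far apart. If it lies to the left, then $I\ne I'$, and the first support lies in the hole of the second.

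Put $\Lambda_I=\sum_{\mathcal C}\ell_{I,\mathcal C}$ and sum (3.7) over all pairs. For an interval $I$ with the smallest $\Lambda_I$ we obtain
$$(1-2\varepsilon)\,\kappa\,\Lambda_I\log N\le S_2(u_N)+O(1).$$
Along a further subsequence, this interval is fixed.

*Step 3: interpolation.* For each $I$-cluster choose a clean box $B_r(z_{\mathcal C})$ with $r\in[N^{s'},2N^{s'}]$. Choose also a clean box $T=[1+b,N-b]^2$ with $b\in[N^{s'},2N^{s'}]$. The cluster boxes are disjoint and lie in $T$. All essential boxes not contained in them lie outside $T$, and so do the bad boxes touching $\partial[1,N]^2$.

Let $\mathcal B$ consist of the cluster boxes and the remaining bad boxes in $T$. Lemma 3.2 gives a map $v_N$ with $\Lambda(v_N)=\Lambda_I$. The error terms in that lemma tend to zero, because
$$bL(T)+\sum_{B\in\mathcal B}\operatorname{Per}(B)L(B)\le C'N^{s'}\log N+t\,(C'/t)^2=o(N)$$
and $\sum_{B\in\mathcal B}|B|=O(N^{2s'})$. ∎

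### 3.4 The optimal vortex

We define a multivalued angle function $\Theta$ on $\mathbb R^2\setminus\{0\}$ by
$$d\Theta=\frac\rho{8(1+\log\rho)}\cdot\frac{\xi_1\,d\xi_2-\xi_2\,d\xi_1}{\max(\xi_1^2,\ \xi_2^2,\ \rho|\xi_1\xi_2|)}.\tag{3.8}$$
It is homogeneous of degree zero, locally $C^{1,1}$, and smooth on each of the sectors cut out by the four lines $|\xi_2/\xi_1|=\rho^{\pm1}$.

In the first quadrant put $s=\xi_2/\xi_1$. The second factor in (3.8) is then $q(s)\,ds$ with $q(s)=1/\max(1,s^2,\rho s)$. Since $\int_0^\infty q=2(1+\log\rho)/\rho$, the function $\Theta$ increases by $1$ in a full turn.

Let $\mathcal R_0$ consist of the maps $v\in\mathcal R$ with two properties. They are locally $C^{1,1}$ on $\overline Q\setminus Z$. Near each $z\in Z$ they have the form $\sigma_z(\Theta(x-z))$, where $\sigma_z\colon\mathbb R/\mathbb Z\to\mathcal X$ is a closed geodesic, possibly constant, of least length in its free homotopy class.

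**Lemma 3.5.** *Let $v\in\mathcal R_0$ and $u_{N,p}=v(x_p)$, with a fixed arbitrary value if $x_p\in Z$. Then $u_N\to v$ in $L^2$, $hS_1(u_N)\to\operatorname{TV}(v)$, and*
$$S_2(u_N)=\kappa\Lambda(v)\log N+O(1).$$

*Proof.* The first two assertions follow by Riemann sums, since $v$ is bounded and $|\nabla v|=O(1/|x-z|)$ near each $z\in Z$.

Away from $Z$, (D2) gives $\delta_{ij}=O(h^2)$, so this part contributes $O(1)$. The same holds for the boundedly many stencils within distance $O(h)$ of $Z$.

Consider a stencil at distance $rh$ from $z\in Z$, with $r$ large. Its values lie on a geodesic arc of length $O(1/r)$. By (D2),
$$\delta_{ij}=\ell(\sigma_z)|\Delta_{ij}\Theta|+O(r^{-3}).$$
In grid units, $|\Delta_{ij}\Theta|$ differs by $O(r^{-3})$ from the integral of $|\partial_{ij}\Theta|$ over the unit square around the center of the stencil. Within bounded distance of the four lines the difference is $O(r^{-2})$. All these errors are summable. It remains to show that
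$$\int_{1<\|x\|<N}\bigl(\beta_1|\partial_{11}\Theta|+\beta_2|\partial_{22}\Theta|+\gamma|\partial_{12}\Theta|\bigr)dx=\kappa\log N.\tag{3.9}$$

Passing to the variable $\xi$ replaces both $\beta_1$ and $\beta_2$ by $\beta$. In the first quadrant, and up to the constant factor in (3.8), the derivatives $\Theta_{\xi_1\xi_1}$, $\Theta_{\xi_2\xi_2}$ and $\Theta_{\xi_1\xi_2}$ are
$$(s^2q)'/\xi_1^2,\qquad q'/\xi_1^2,\qquad-(sq)'/\xi_1^2.$$
The functions $s^2q$, $q$ and $sq$ have total variations $1$, $1$ and $2/\rho$ on $(0,\infty)$. The area element is $\xi_1\,d\xi_1\,ds$, and $\int d\xi_1/\xi_1=\log N$ along each ray. By (2.3), the left side of (3.9) thus equals
$$\frac\rho{8(1+\log\rho)}\cdot4\Bigl(2\beta+\frac{2\gamma}\rho\Bigr)\log N=\frac{\beta\rho+\gamma}{1+\log\rho}\log N=\kappa\log N.\qquad∎$$

**Lemma 3.6.** *If $\mathcal T_\mu(u)<\infty$, there are $v_k\in\mathcal R_0$ with $v_k\to u$ in $L^2$ and*
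$$\limsup_k\bigl(\operatorname{TV}(v_k)+\mu\Lambda(v_k)\bigr)\le\mathcal T_\mu(u).$$

*Proof.* By (C) we have $u\in L^2$. Projecting the $\mathcal H$-component onto a closed ball is a $1$-Lipschitz map homotopic to the identity. It preserves $\Lambda$, does not increase TV, and turns $L^1$ convergence into $L^2$ convergence. Let the radius of the ball tend to infinity. By a diagonal argument, it suffices to approximate a bounded $v\in\mathcal R$ by maps in $\mathcal R_0$ with the same $\Lambda$.

Let $z\in Z$. Since $|\nabla v|\in L^1$, there are arbitrarily small $r$ for which $r$ times the length of $v$ on the circle $|x-z|=r$ is arbitrarily small. Fix such an $r$. Fix also a Lipschitz homotopy from this loop to $\sigma_z\circ\Theta$, where $\sigma_z$ is a shortest geodesic in its class. Both can be chosen in a bounded set independent of $r$.

For $r'<r$ we redefine $v$ as follows. On $r'<|x-z|<r$ it is constant along rays. On $r'/2<|x-z|<r'$ it is the rescaled homotopy. On $|x-z|<r'/2$ it equals $\sigma_z(\Theta(x-z))$. The first region contributes little to TV by the choice of $r$, and the other two contribute $O(r')$.

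Finally, we mollify away from $Z$, using a cutoff which leaves the map unchanged near $Z$, and compose with $\Pi$. The map is Lipschitz in the region affected. So this last change is small both uniformly and in $W^{1,1}$. ∎

## 4 Convergence analysis

Section 3 provides what is needed when $\tau_N\to0$. We next treat images of bounded second order energy, and then combine the results.

**Lemma 4.1.** *Let $u_N\to u$ in $L^1$ with $hS_1(u_N)+S_2(u_N)$ bounded. Then $u\in BV^2$ and*
$$\operatorname{TV}^2(u)\le\liminf_NS_2(u_N).$$

*Proof. Step 1: a priori bounds.* By (3.2), the number of cells with $g_c>t_0$ is bounded. For large $N$, every grid line therefore contains an edge with $a_e\le t_0$. The first line of (3.1) then bounds all $a_e$ uniformly. Hence $\sum_cg_c^2\le C'$.

For a stencil, let $\hat g$ be the largest $a_e$ in it. Let $\nu_N$ be the measure on $\overline Q$ which puts the mass $\delta_{ij}+\hat g^2$ at the position of each stencil. These measures are bounded. We pass to a subsequence which realizes the lower limit and along which $\nu_N\to\nu$ weakly.

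Let $\psi\colon\mathcal X\to\mathbb R$ have bounded gradient and Hessian. Then
$$|\Delta_{ij}(\psi\circ u_N)|\le C'(\delta_{ij}+\hat g^2).\tag{4.1}$$
For small $\hat g$ this follows from (D2) and Taylor's formula in normal coordinates. Otherwise it follows from the Lipschitz continuity of $\psi$.

Consider a real function on an $n\times n$ subgrid. Its variations along any two rows differ by at most the sum of its absolute mixed differences. By the Cauchy–Schwarz inequality, their mean is at most the $\ell^2$ norm of its first differences. The same holds for columns. For every square $B$ of pixels we obtain
$$\operatorname{osc}_B(\psi\circ u_N)\le C'\bigl(\nu_N(B)+\nu_N(B)^{1/2}\bigr).\tag{4.2}$$

We first apply this on the whole grid with $\psi=(1+d_{\mathcal H}(\cdot,o)^2)^{1/2}$, where $o\in\mathcal H$ is fixed. Its Hessian is bounded by the Hessian comparison theorem. Since $u_N$ converges in $L^1$, all $u_N$ take values in one compact set.

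Consequently, (4.1) and (4.2) also apply to the coordinates of the embedding. The measures with masses $\Delta_{ij}u_N$ at the stencils are bounded, and they converge to $\partial_{ij}u$ in the sense of distributions. So the $\partial_{ij}u$ are finite measures. Functions of bounded Hessian on a square are continuous up to the boundary [13], and thus $u\in BV^2$.

*Step 2: the lower bound.* Let $\varepsilon>0$ be small, and let $A$ be the finite set of points with $\nu(\{x\})\ge\varepsilon^2$. Every point of $Q\setminus A$ is the center of a closed square of $\nu$-measure less than $\varepsilon^2$. By (4.2) and the convergence in $L^1$, on each compact subset of $Q\setminus A$ we have
$$|u_N-u|\le C'\varepsilon,\qquad\hat g\le C'\varepsilon$$
for large $N$. The constant depends neither on $\varepsilon$ nor on the subset.

Geodesics have normal acceleration, so $P(q)(y-q)=\log_qy+O(d(q,y)^3)$ on compact sets. We take for $q$ one of the values in a stencil. Then (D2) gives
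$$|P(q)\Delta_{ij}u_N|\le\delta_{ij}+C'\hat g^3.$$
Replacing $P(q)$ by $P(u)$ and using (4.1), we get
$$|P(u)\Delta_{ij}u_N|\le\delta_{ij}+C'\varepsilon(\delta_{ij}+\hat g^2).$$
Hence, for every vector-valued $\zeta\in C_c(Q\setminus A)$ with $|\zeta|\le1$,
$$\int\zeta\cdot P(u)\,d(\partial_{ij}u)\le\liminf_N\sum\delta_{ij}+C'\varepsilon.$$
The measure $\partial_{ij}u$ has no atoms, being a derivative of a BV function of two variables. So the supremum over $\zeta$ of the left side is $|P(u)\partial_{ij}u|(Q)$. We let $\varepsilon\to0$ and add the three weighted inequalities. ∎

**Lemma 4.2.** *For $u\in BV^2$ there are smooth maps $v_k\colon\overline Q\to\mathcal X$ which converge to $u$ uniformly and in $W^{1,1}$ and satisfy $\limsup_k\operatorname{TV}^2(v_k)\le\operatorname{TV}^2(u)$.*

*Proof.* In two dimensions, the masses in $\operatorname{TV}^2$ are invariant under dilations of the domain. After a slight dilation, we may thus assume that $u$ is defined on a larger open square $Q'$. It then suffices to bound the upper limit by the corresponding masses on $Q'$.

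Let $u_k$ be mollifications of $u$. They converge uniformly and in $W^{1,2}(Q)$. For $v_k=\Pi\circ u_k$ we have
$$P(v_k)\partial_{ij}v_k=P(v_k)\,d\Pi(u_k)\,\partial_{ij}u_k+P(v_k)\,d^2\Pi(u_k)(\partial_iu_k,\partial_ju_k).$$
The last term converges in $L^1$ to $P(u)\,d^2\Pi(u)(\partial_iu,\partial_ju)$. This limit vanishes, because the second fundamental form is normal.

In the first term, $P(v_k)\,d\Pi(u_k)\to P(u)$ uniformly. Since $P(u)$ is uniformly continuous, this term differs by $o(1)$ in $L^1$ from the mollification of the measure $P(u)\partial_{ij}u$. Its $L^1(Q)$ norm is therefore at most $|P(u)\partial_{ij}u|(Q')+o(1)$. ∎

We are now ready for the main result.

**Theorem 4.3.** *Let $\mathcal X$, the differences and the positive weights be as in Section 2, and let $\kappa$ be given by (1.1). Define*
$$R=\begin{cases}\operatorname{TV}+\tau\operatorname{TV}^2&\text{if }\tau_N\to\tau\in(0,\infty),\\ \mathcal T_{\kappa\lambda}&\text{if }\tau_N\to0\text{ and }\tau_N\log N\to\lambda\in[0,\infty].\end{cases}$$
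*In either case, $R_N$ $\Gamma$-converges to $R$ in $L^1(Q;\mathcal X)$. More precisely:*

*(i) If images $u_N$ converge to $u$ in $L^1$, then $R(u)\le\liminf_NR_N(u_N)$.*

*(ii) If $R(u)<\infty$, there are images $u_N$ with $u_N\to u$ in $L^2$ and $R_N(u_N)\to R(u)$.*

*Proof.* (i) We may assume that $R_N(u_N)$ has a finite limit. If $\tau_N\to\tau>0$, the claim follows from Lemma 4.1 and the lower semicontinuity of TV.

If $\lambda=0$, we apply Lemma 3.2 with $b=0$ and $\mathcal B=\emptyset$. The resulting maps satisfy $\operatorname{TV}(v_N)\le R_N(u_N)+o(1)$. They converge to $u$ in measure, and hence in $L^1$ by (C). This bounds $\mathcal T_0(u)$.

If $\lambda>0$, then $hS_1(u_N)+S_2(u_N)=O(\log N)$, so Theorem 3.4 applies. Again $v_N\to u$ in $L^1$. Since $\tau_N\to0$,
$$\operatorname{TV}(v_N)+(1-2\varepsilon)\,\kappa\,(\tau_N\log N)\,\Lambda(v_N)\le R_N(u_N)+o(1).$$
For finite $\lambda$, this gives $(1-2\varepsilon)\mathcal T_{\kappa\lambda}(u)\le\lim R_N(u_N)$, and we let $\varepsilon\to0$. For $\lambda=\infty$, it gives $\Lambda(v_N)\to0$. Nonzero values of $\Lambda$ are at least $\ell_0$, so $\Lambda(v_N)=0$ for large $N$. Hence $\mathcal T_\infty(u)\le\lim R_N(u_N)$.

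(ii) For the samples of a smooth map $v$, (D2) gives
$$\delta_{ij}=h^2|P(v)\partial_{ij}v|+O(h^3).$$
Thus $S_2\to\operatorname{TV}^2(v)$ and $hS_1\to\operatorname{TV}(v)$ along these samples. If $\tau_N\to\tau>0$, Lemma 4.2 and a diagonal argument give images $u_N\to u$ in $L^2$ with $\limsup R_N(u_N)\le R(u)$.

If $\tau_N\to0$, let $v\in\mathcal R_0$, with $\Lambda(v)=0$ in the case $\lambda=\infty$. By Lemma 3.5, the values of $R_N$ on its samples tend to $\operatorname{TV}(v)+\kappa\lambda\Lambda(v)$. Lemma 3.6 and a diagonal argument give the same conclusion as before. In both cases, (i) turns the upper limit into a limit. ∎

**Corollary 4.4.** *In the situation of Theorem 4.3, let $f_N\to f$ in $L^2$, $|\partial\Omega|=0$ and $|\Omega|<1$. Put*
$$J(u)=\frac12\int_{Q\setminus\Omega}d(u,f)^2\,dx+R(u).$$
*Then $\inf J_N\to\min J$. Every sequence with $J_N(u_N)-\inf J_N\to0$ is precompact in $L^1$, and all its limit points minimize $J$.*

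*Proof.* Comparison with a constant image bounds $J_N(u_N)$. Precompactness then follows from (C) and Chebyshev's inequality. The data terms in (2.2) satisfy the lower bound inequality by Fatou's lemma, and they converge along sequences converging in $L^2$. The claim now follows from Theorem 4.3. ∎

**Remark.** In pixel units, the ratio of second to first order weights is of order $N\tau_N$. The second order term therefore disappears in the limit if this ratio is $o(N/\log N)$. At the ratio $N/\log N$ it starts to charge for point defects, while jumps remain admissible. At the ratio $N$ it forces continuity.

## 5 Applications

We first identify the two extreme functionals $\mathcal T_0$ and $\mathcal T_\infty$. Then we compute the whole family for the data space of [8], and finally we consider noiseless inpainting. A minimum over the empty set is $+\infty$.

### 5.1 The two first order models

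Descriptions of relaxed total variations by liftings are known for the circle [5, 16]. We include a short proof for our setting.

**Proposition 5.1.** *We have $\mathcal T_0=\operatorname{TV}$ and*
$$\mathcal T_\infty(u)=\min\{\operatorname{TV}(\tilde u):\tilde u\in L^1\text{ is a lifting of }u\text{ to the universal cover of }\mathcal X\}.$$
*If $\mathcal M$ is simply connected, then $\mathcal T_\mu=\operatorname{TV}$ for all $\mu$.*

*Proof.* Lower semicontinuity gives $\mathcal T_0\ge\operatorname{TV}$. Conversely, let $\operatorname{TV}(u)<\infty$, and consider the images $u^y_p=u(x_p+hy)$ for $y\in(-\frac12,\frac12)^2$. The average over $y$ of $hS_1(u^y)$ is at most $\operatorname{TV}(u)$. By (2.4), the average of $\int d(u^y,u)$ is $O(h)$. So for some $y$,
$$hS_1(u^y)+h^{-1/2}\int_Q d(u^y,u)\le\operatorname{TV}(u)+O(h^{1/2}).$$
Lemma 3.2 with $b=0$ and $\mathcal B=\emptyset$, together with (C), gives $\mathcal T_0(u)\le\operatorname{TV}(u)$.

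This argument works for every complete target. We apply it to a lifting $\tilde u$ and project the approximating maps to $\mathcal X$. The projections have $\Lambda=0$, so $\mathcal T_\infty(u)\le\operatorname{TV}(\tilde u)$.

Conversely, let $v_k\to u$ with $\Lambda(v_k)=0$ and $\operatorname{TV}(v_k)\to\mathcal T_\infty(u)<\infty$. Each $v_k$ has a lifting $\tilde v_k$, locally Lipschitz away from the singular points, with the same TV. By (2.4) there are points $y_k$ for which $\int d(\tilde v_k,\tilde v_k(y_k))$ is bounded. The points $v_k(y_k)$ are then bounded in $\mathcal X$. After applying deck transformations, the points $\tilde v_k(y_k)$ are bounded as well. By (C), a subsequence converges to a lifting $\tilde u$ of $u$, and $\operatorname{TV}(\tilde u)\le\mathcal T_\infty(u)$.

If $\mathcal M$ is simply connected, then $\Lambda\equiv0$, which gives the last assertion. ∎

### 5.2 Combined cyclic and vector space data

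Let $\mathcal X=(\mathbb S^1)^m\times\mathbb R^n$. As in [8], $(\cdot)_{\mathcal X}$ denotes reduction of the first $m$ components modulo $2\pi$. We view $\mathbb Z^m$ as a subset of $\mathbb R^{m+n}$. Let $\arg_z$ be the multivalued polar angle around $z$, with gradient $(x-z)^\perp/|x-z|^2$. For $z=(z^1,z^2)\in Q$ put
$$r_\alpha(z)=\min\{\alpha_2z^1,\ \alpha_2(1-z^1),\ \alpha_1z^2,\ \alpha_1(1-z^2)\}.$$
This is the cost of the cheapest axis-parallel cut of unit height from $z$ to $\partial Q$.

**Proposition 5.2.** *For $0<\mu<\infty$,*
$$\mathcal T_\mu(u)=\min\Bigl\{\sum_{i=1}^2\alpha_i\Bigl|\partial_i\varphi+\sum_jw_j\,\partial_i\arg_{z_j}\Bigr|(Q)+2\pi\mu\sum_j|w_j|\Bigr\}.\tag{5.1}$$
*The minimum runs over all representations $u=(\varphi+\sum_jw_j\arg_{z_j})_{\mathcal X}$ with $\varphi\in BV(Q;\mathbb R^{m+n})$ and finitely many $z_j\in Q$, $w_j\in\mathbb Z^m$.*

*For a vortex $u=(w\arg_z)_{\mathcal X}$ with $w\in\mathbb Z^m$ and $z\in Q$,*
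$$\mathcal T_\mu(u)=\operatorname{TV}(u)+2\pi|w|\min\{\mu,r_\alpha(z)\}.\tag{5.2}$$
*Let $\mu_*=\frac12\min(\alpha_1,\alpha_2)$. Then $\mathcal T_\mu=\mathcal T_\infty$ for $\mu\ge\mu_*$. If $m\ge1$, the functionals $\mathcal T_\mu$ with $0\le\mu\le\mu_*$ are pairwise different.*

*Proof.* Every $v\in\mathcal R$ has a representation in which the $w_j$ are its nonzero winding vectors and $\varphi\in W^{1,1}$. The cost of this representation is $\operatorname{TV}(v)+\mu\Lambda(v)$.

Consider an optimal sequence for $\mathcal T_\mu(u)<\infty$. Along a subsequence, the $w_j$ are constant and the $z_j$ converge in $\overline Q$. The gradients of the angles then converge in $L^1$. After adding constants in $2\pi\mathbb Z^m$, the functions $\varphi$ are bounded in BV, so a subsequence converges in $L^1$. An angle whose center tends to $\partial Q$ has, in the limit, a $W^{1,1}$ branch on $Q$, which we absorb into $\varphi$. By lower semicontinuity we obtain a representation of $u$ of cost at most $\mathcal T_\mu(u)$.

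Conversely, given a representation, we dilate and mollify $\varphi$. The induced operation on derivatives increases the mass of a measure by a factor of at most $1+o(1)$. It changes the $L^1$ functions $\partial_i\arg_{z_j}$ by $o(1)$. Hence we obtain maps in $\mathcal R$ which converge to $u$ and asymptotically cost no more than the representation. This proves (5.1).

A term $w_j\arg_{z_j}$ can be moved into $\varphi$ by choosing a branch with an axis-parallel cut. This saves $2\pi\mu|w_j|$ and costs at most $2\pi|w_j|r_\alpha(z_j)$. We get the upper bound in (5.2). Since $r_\alpha\le\mu_*$, Proposition 5.1 also gives $\mathcal T_\mu=\mathcal T_\infty$ for $\mu\ge\mu_*$.

For the lower bound in (5.2), take any representation of the vortex and put
$$\nu_i=\partial_i\varphi+\sum_jw_j\,\partial_i\arg_{z_j}-w\,\partial_i\arg_z.$$
Away from the centers, $\nu_i$ is locally the derivative of a $2\pi\mathbb Z^m$-valued function. So it is a singular measure, and the first sum in (5.1) equals $\operatorname{TV}(u)+\sum_i\alpha_i|\nu_i|(Q)$. For $\zeta\in C_c^\infty(Q)$ we have
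$$\int\partial_2\zeta\,d\nu_1-\int\partial_1\zeta\,d\nu_2=2\pi\Bigl(\sum_jw_j\zeta(z_j)-w\,\zeta(z)\Bigr).$$
If $0\le\zeta\le\mu$, $|\partial_1\zeta|\le\alpha_2$ and $|\partial_2\zeta|\le\alpha_1$, it follows that
$$2\pi|w|\zeta(z)\le\sum_i\alpha_i|\nu_i|(Q)+2\pi\mu\sum_j|w_j|.$$
We take for $\zeta$ mollifications of $(s-\alpha_2|x_1-z^1|-\alpha_1|x_2-z^2|)^+$ and let $s$ increase to $\min\{\mu,r_\alpha(z)\}$. This proves (5.2). The last assertion follows by placing $z$ at the center of $Q$, where $r_\alpha(z)=\mu_*$. ∎

Formula (5.1) also quantifies the coupling of channels proposed in [8]. Unit vortices in $m$ channels have the price $2\pi\mu\sqrt m$ if they sit at one point, and $2\pi\mu m$ if they sit at different points.

### 5.3 Inpainting noise-free data

Let $\mathcal X$ be general again. Let $\Omega$ be an open disc with $\overline\Omega\subset Q$, and let $f$ be a $C^2$ map into $\mathcal X$ on a neighborhood of $\overline Q\setminus\Omega$. Put
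$$\ell^*(f)=\inf\{\Lambda(v):v\in\mathcal R,\ v|_{\partial Q}\text{ is freely homotopic to }f|_{\partial Q}\}.$$
This is the analogue, with lengths in place of squared lengths, of the singular energy of [19]. On $(\mathbb S^1)^m\times\mathbb R^n$ the triangle inequality gives $\ell^*(f)=2\pi|w|$, where $w$ is the winding vector of $f$ around $\Omega$.

**Theorem 5.3.** *For every fixed $\theta\ge0$,*
$$\lim_{N\to\infty}\frac1{\log N}\inf\bigl\{\theta hS_1(u)+S_2(u):u_p=f(x_p)\text{ for }x_p\notin\Omega\bigr\}=\kappa\,\ell^*(f).$$

*Proof.* Let $v$ be admissible for $\ell^*(f)$. Place a small copy of $v$ in $\Omega$ and join it to $f$ by a Lipschitz homotopy. The modifications in the proof of Lemma 3.6 can be carried out within a compact subset of $\Omega$. We obtain a map in $\mathcal R_0$ which has the same $\Lambda$ and equals $f$ outside $\Omega$. Lemma 3.5 gives the upper bound.

Now let $u_N$ be almost minimizers, so that $S_2(u_N)=O(\log N)$. Every grid line begins with an edge with $a_e=O(h)$. By the first line of (3.1),
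$$hS_1(u_N)\le C'(1+S_2(u_N)).$$
Hence Theorem 3.4 applies to every subsequence. Since $b_N=o(N)$, the boundary of the box in that theorem runs through known pixels. On it, $\hat u_N$ is uniformly close to $f$. Thus $v_N$ is admissible for $\ell^*(f)$, and
$$S_2(u_N)\ge(1-2\varepsilon)\,\kappa\,\ell^*(f)\log N-O(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Example 5.4.** The hue channel of the synthetic test image in [8] is a round unit vortex with a central disc removed. Let $\beta_1=\beta_2=\gamma=1$. The three second derivatives of the polar angle $\phi$ have the moduli $|\sin2\phi|/r^2$, $|\sin2\phi|/r^2$ and $|\cos2\phi|/r^2$. So the original image has $S_2=12\log N+O(1)$.

By Theorem 5.3, the least value of $S_2$ among all inpaintings is asymptotically
$$\frac{2\pi}{W(1)}\log N\approx11.08\log N.$$
On fine grids the round vortex is therefore not a minimizer. The leading order is attained by the profile (3.8).

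## Discussion and Future Research

The lifting arguments of [7, 8] reduce the model to its vector space version under smallness assumptions on the data and the parameters. Theorem 4.3 needs no such assumptions, and it shows what the nonlinear data space adds in the limit. Curvature enters the second order term only through the covariant Hessian. Topology enters through the lengths of closed geodesics, multiplied by the constant $\kappa$.

Our results concern the functionals and their global minimizers. They do not assert that the cyclic proximal point algorithm finds these minimizers. We have not treated the diagonal first differences of [8], the case $\gamma=0$, or unbounded $\tau_N$.

It remains open whether the error in Theorem 5.3, before division by $\log N$, is bounded, and how the next term determines the positions of the defects. For volumes, where defects form lines, we expect (1.1) to be replaced by a line tension that depends on the direction.
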